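# Optimal rates of convergence for regression with arbitrary errors in the variables when the design measure is known

Claude

*Autonomous unpublished manuscript*

**Abstract**

Estimation of a smooth regression function is studied for data containing small errors, which may be biased and dependent. Known bounds on the $L_2$ error in this setting contain the average squared error of the independent variable. It is shown that this term can be replaced by a strictly higher power if only one component of the independent variable is affected and the design measure is known or can be sampled. The minimax rate is determined, without logarithmic factors, jointly in the sizes of the two samples and of the errors in both variables. It is attained by constrained least squares spline estimates, after a correction of the design points, and in general it is not attained by linear estimates. If two components are affected, knowledge of the design measure does not improve the rate.

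*AMS classification:* Primary 62G08; secondary 62C20, 62G20.

*Key words and phrases:* errors in variables, least squares estimates, minimax lower bounds, nonparametric regression, quantile matching, rate of convergence.

## 1 Introduction

Let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be independent and identically distributed with values in $[0,1]^d\times\mathbb R$. Write $\mu$ for the distribution of $X$, called the design measure, and $m(x)=\mathbf E\{Y|X=x\}$ for the regression function. An estimate $m_n$ is judged by its $L_2$ error $\int|m_n-m|^2d\mu$. For $p$-smooth $m$ the best possible rate is $n^{-2p/(2p+d)}$ (cf. Stone (1982)).

Suppose that only a perturbed version $(\bar X_1,\bar Y_1),\dots,(\bar X_n,\bar Y_n)$ of the sample is available. Most of the literature postulates a model for the errors, typically that they are independent and centered (see, e.g., Chesher (1991) and Fan and Truong (1993)). Kohler (2006), Fromkorth and Kohler (2009) and Kohler and Mehnert (2011) do without such a model and use only the size of the errors. Set
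$$\Delta_q=\Big(\frac1n\sum_{i=1}^n|X_i-\bar X_i|^q\Big)^{1/q},\qquad \Delta_Y=\Big(\frac1n\sum_{i=1}^n|Y_i-\bar Y_i|^2\Big)^{1/2},$$
with the maximum in case $q=\infty$. Fromkorth and Kohler (2009) assume that the true responses and the perturbed design points are independent given the true design points. They show that the errors then add at most a multiple of $\Delta_Y^2+\Delta_2^2$ to the usual bound for least squares estimates over uniformly Lipschitz classes.

Is the term $\Delta_2^2$ necessary? If nothing is known about $\mu$ it is, because the design points and the regression function can be moved together without changing the data. But such a move changes $\mu$. Often $\mu$ is known, for instance because the experimenter chose it, or a register provides exact values of $X$ which cannot be linked to the responses. This information does not reveal the error of any single observation. We ask whether it helps nevertheless against arbitrary errors.

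The answer depends on the number of components of $X$ that contain errors. For two or more, $\Delta_2^2$ is optimal even if $\mu$ is known. For one, accompanied by any number of exactly observed components, and for $p>1$, it can be replaced by $\Delta_q^{\kappa(q)}$, where
$$\kappa(q)=\min\Big\{\frac{4p+2d}{p+1+2d/q},\ \frac{4p}{p+1}\Big\},\qquad 2\le q\le\infty. \tag{1}$$
We show that this exponent is optimal. It lies strictly between 2 and 4 and tends to 4 as $p\to\infty$. For $q\ge 4p/(p+1)$ it depends on neither $q$ nor $d$.

The reason for the improvement is visible for $d=1$. The errors enter the analysis of least squares through averages of
$$f(\bar X_i)\big(m(\bar X_i)-m(X_i)\big)=\int_{X_i}^{\bar X_i}f(t)m'(t)\,dt+\int_{X_i}^{\bar X_i}\big(f(\bar X_i)-f(t)\big)m'(t)\,dt .$$
The first integral is an increment of an antiderivative. Its average depends only on the two empirical distributions of the design points, and it vanishes when they agree. The second integral is quadratic in the error. In two dimensions $f\nabla m$ need not be a gradient, and the cancellation fails.

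Marginal information has been used before under models for the errors. Hu and Ridder (2012) combine it with deconvolution for classical errors. Closest to our question are Evdokimov and Zeleneev (2024), who use a known marginal distribution, a corrected quantile transformation and an instrumental variable. For independent and identically distributed errors with smooth conditional densities they reduce the bias to third or fourth order. The idea of matching quantiles, which we analyze in Section 3, is therefore not new. Here, however, there is no instrument and no model for the errors, and the size of the errors alone determines a different rate.

Quadratic remainders also occur for generated covariates, see Mammen, Rothe and Schienle (2012). Wu et al. (2026) remove the linear term when the covariate is the conditional mean of an observed variable. Their pointwise upper bounds contain a term which corresponds to (1) for $p=2$, $q=\infty$. Chao and Dobriban (2023) give minimax results under perturbations of small average size for location, linear regression and density estimation. To our knowledge, no bound of smaller order than $\Delta_2^2$ was known for nonparametric regression with arbitrary errors.

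### 1.1 Notation

We write $x=(u,z)$ and $X_i=(U_i,Z_i)$, where $u$ and $U_i$ are the first components. For $d=1$ there is no $z$. The derivative with respect to $u$ is $\partial f$. The norms $\|f\|_2$ and $\|f\|_\infty$ refer to Lebesgue measure on $[0,1]^d$. The empirical distributions of the $X_i$ and the $\bar X_i$ are $\mu_n$ and $\bar\mu_n$, and $X_1^n=(X_1,\dots,X_n)$.

Throughout, $p=k+s>1$ with $k\in\mathbb N$ and $s\in(0,1]$. The class $\mathcal H(p,C)$ consists of all $f:[0,1]^d\to\mathbb R$ whose partial derivatives of orders $0,\dots,k$ are bounded in absolute value by $C$ and satisfy
$$|\partial^\alpha f(x)-\partial^\alpha f(y)|\le C|x-y|^s\qquad(|\alpha|=k).$$
Fix $C,\sigma>0$ and $A>1$. Let $\mathcal P$ be the class of distributions of $(X,Y)$ for which $m\in\mathcal H(p,C)$, $\mathbf{Var}\{Y|X\}\le\sigma^2$ a.s., and $\mu$ has a density on $[0,1]^d$ with values in $[1/A,A]$.

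The letter $c$ denotes positive constants which depend only on $p,d,q,C,A,\sigma$ and may change from line to line. We write $a\asymp b$ if $b/c\le a\le cb$. We set $K_n=\lceil n^{1/(2p+d)}\rceil$. Minimizers are always chosen measurably.

### 1.2 Outline

Section 2 contains the error bound, the minimax rates and a lower bound for linear estimates. In Section 3 the error bound is applied to quantile matching. Section 4 is devoted to the proofs.

## 2 Main results

For $K\in\mathbb N$ partition $[0,1]^d$ into $K^d$ cubes of side $1/K$, which we call cells. Let $S_K$ be the space of tensor product splines of coordinate degree $M=k+1$ with simple knots at the multiples of $1/K$. Its dimension is $(K+M)^d$. Set $C_1=c_1C$, where $c_1=c_1(p,d)$ is the constant of Lemma 1 below, and define
$$\bar m_n=\arg\min_{f\in S_K\cap\mathcal H(p,C_1)}\frac1n\sum_{i=1}^n|f(\bar X_i)-\bar Y_i|^2. \tag{2}$$

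We also need a distance between design measures. Consider the functions on $[0,1]^{d-1}$ which are polynomials of coordinate degree at most $2M$ on each of the $K^{d-1}$ cells of that cube. Let $\psi_1,\dots,\psi_J$ be a basis of this space which is orthonormal for Lebesgue measure, so $J=((2M+1)K)^{d-1}$. Define a pseudometric by
$$D_K(\nu,\nu')^2=\sum_{l=1}^J\int_0^1\Big(\int 1_{\{u>t\}}\psi_l(z)\,(\nu-\nu')(d(u,z))\Big)^2dt .$$
For $d=1$ we take $\psi_1=1$, and $D_K$ is the $L_2$ distance between the distribution functions. Bounding variances by second moments gives
$$\mathbf E\,D_K(\mu_n,\mu)^2\le AJ/n\le cK^{d-1}/n. \tag{3}$$

Our first theorem says that the errors act to first order only through the empirical distribution of the observed design points.

**Theorem 1.** *Let the distribution of $(X,Y)$ belong to $\mathcal P$. Assume that $\bar X_i=(\bar U_i,Z_i)\in[0,1]^d$ for all $i$, and that $Y_1^n$ and $\bar X_1^n$ are independent given $X_1^n$. Let $\bar Y_1^n$ be arbitrary, and define $\bar m_n$ by (2) with $K\le K_n$. Then for every $q\in[2,\infty]$*
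$$\mathbf E\int|\bar m_n-m|^2d\mu\le c\Big(K^{-2p}+\frac{K^d}n+\mathbf E\Delta_Y^2+\mathbf E\min\big\{\Delta_2^2,\ D_K(\bar\mu_n,\mu)^2+\Delta_q^{\kappa(q)}\big\}\Big).$$

**Remark 1.** The first entry of the minimum corresponds to the bound of Fromkorth and Kohler (2009), and our proof of it allows errors in all components. The second entry is new. For example, if $d=1$ and the design points have merely been permuted, then $\bar\mu_n=\mu_n$, and by (3) the permutation costs only $\Delta_q^{\kappa(q)}$.

**Remark 2.** The bound of Fromkorth and Kohler (2009) holds for every $\mu$, but the improvement needs a condition on $\mu$. Let $\mu$ be uniform on the two points $0$ and $\varepsilon$, and let the errors interchange them. The regression function $\lambda u$ observed with these errors cannot be distinguished from $\lambda(\varepsilon-u)$ observed without errors. Here $\Delta_2=\varepsilon$, and the squared $L_2(\mu)$ distance of the two functions is $\lambda^2\varepsilon^2$.

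Next assume that we have a reference sample $X_1',\dots,X_N'$ of independent observations from $\mu$, independent of $(X_1^n,Y_1^n)$, with empirical distribution $\mu_N'$. The errors may depend on it, provided that
$$Y_1^n\ \text{ and }\ (\bar X_1^n,X_1',\dots,X_N')\ \text{ are independent given }X_1^n. \tag{4}$$
By $N=\infty$ we mean that $\mu$ is known. Then $\mu_N'=\mu$, and the reference sample is omitted from (4).

We use this information to correct the design points. Set
$$K=\big\lceil\min\{n^{1/(2p+d)},N^{1/(2p+d-1)}\}\big\rceil .$$
For $v\in[0,1]^n$ let $\nu_v$ be the empirical distribution of the points $(v_i,Z_i)$. Write $\|v\|_{n,q}=(n^{-1}\sum_i|v_i|^q)^{1/q}$, again with the maximum for $q=\infty$, and let
$$\hat U=\arg\min_{v\in[0,1]^n}\Big\{D_K(\nu_v,\mu_N')^2+\|v-\bar U\|_{n,q}^{\kappa(q)}\Big\}. \tag{5}$$
The minimum exists by continuity. Let $\hat m_n$ be the estimate (2) computed from the data $((\hat U_i,Z_i),\bar Y_i)$. It does not use the size of the errors.

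**Corollary 1.** *Under the assumptions of Theorem 1 and (4),*
$$\mathbf E\int|\hat m_n-m|^2d\mu\le c\Big(n^{-\frac{2p}{2p+d}}+N^{-\frac{2p}{2p+d-1}}+\mathbf E\Delta_Y^2+\mathbf E\Delta_q^{\kappa(q)}\Big).$$

**Proof.** The choice $v=U=(U_1,\dots,U_n)$ shows that the minimum in (5) is at most $D_K(\mu_n,\mu_N')^2+\Delta_q^{\kappa(q)}$. By the triangle inequality,
$$D_K(\nu_{\hat U},\mu)^2+\|\hat U-U\|_{n,q}^{\kappa(q)}\le c\big(D_K(\mu_n,\mu)^2+D_K(\mu_N',\mu)^2+\Delta_q^{\kappa(q)}\big).$$
The correction does not use the responses, so by (4) Theorem 1 applies to the corrected data. Now use (3) for both samples, and note that $K^{d-1}/N\le cN^{-2p/(2p+d-1)}$. □

To state that these bounds are optimal, let $\varepsilon,\eta\in[0,1]$ and $1\le j\le d$. Let $\mathcal E_j(q,\varepsilon,\eta)$ be the class of all joint distributions of the sample, the reference sample and the perturbed data such that:

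- the distribution of $(X,Y)$ belongs to $\mathcal P$, and (4) holds;
- $\bar X_i\in[0,1]^d$ differs from $X_i$ at most in the first $j$ components;
- $\Delta_q\le\varepsilon$ and $\Delta_Y\le\eta$ a.s.

Set
$$\mathcal R_j=\inf_{m_n}\ \sup_{\mathcal E_j(q,\varepsilon,\eta)}\mathbf E\int|m_n-m|^2d\mu ,$$
where $m_n$ ranges over all estimates based on the perturbed data and the reference sample (or $\mu$, if $N=\infty$).

**Theorem 2.** *Let $q\in[2,\infty]$. Uniformly in $n\in\mathbb N$, $N\in\mathbb N\cup\{\infty\}$ and $\varepsilon,\eta\in[0,1]$,*
$$\mathcal R_1\asymp n^{-\frac{2p}{2p+d}}+\eta^2+\varepsilon^{\kappa(q)}+\min\Big\{\varepsilon^2,N^{-\frac{2p}{2p+d-1}}\Big\}, \tag{6}$$
*whereas for $2\le j\le d$*
$$\mathcal R_j\asymp n^{-\frac{2p}{2p+d}}+\eta^2+\varepsilon^2. \tag{7}$$

**Remark 3.** The reference sample enters (6) with the rate belonging to dimension $d-1$, although the density of $\mu$ is not assumed to be smooth. In particular, $N\ge n^{1-1/(2p+d)}$ reference points give the same rate as exact knowledge of $\mu$.

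**Remark 4.** The lower bounds use only binary or constant responses, so they remain valid under the sub-Gaussian condition of Fromkorth and Kohler (2009). We do not claim them for the smaller model in which $Y-m(X)$ is independent of $X$.

Without the constraint $f\in\mathcal H(p,C_1)$, the estimate (2) would be linear in the responses. The next theorem shows that then the optimal exponent is lost, however the design points are corrected. It also covers kernel and local polynomial estimates whose bandwidths do not depend on the responses.

**Theorem 3.** *Let $m_n(x)=\sum_{i=1}^nw_{n,i}(x)\bar Y_i$, where the weights are measurable functions of $x$, $\bar X_1^n$ and the reference sample (or $\mu$). Then for all $n$, $N$ and $\varepsilon\in[0,1]$*
$$\sup_{\mathcal E_1(2,\varepsilon,0)}\mathbf E\int|m_n-m|^2d\mu\ge\frac{\varepsilon^{\kappa_0}}c,\qquad\text{where}\quad\kappa_0=\max\Big\{2,\frac{8p}{2p+d+2}\Big\}<\kappa(2).$$

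## 3 Application to quantile matching

For $d=1$ the optimization problem (5) can be replaced by sorting. Let $F_N'$ be the distribution function of $\mu_N'$. For a distribution function $G$ on $[0,1]$ set $G^{-1}(t)=\min\{x\in[0,1]:G(x)\ge t\}$. Let $R_i$ be the rank of $\bar X_i$ among the observed design points, with ties broken by the index, and put
$$\tilde X_i=(F_N')^{-1}(R_i/n).$$
Let $\tilde m_n$ be the estimate (2) with $K=K_n$, computed from the data $(\tilde X_i,\bar Y_i)$.

This estimate uses only the ranks of the observed design points. Accordingly we measure the errors by
$$\tilde\Delta_q=\big\|(X_{(R_i)}-X_i)_{i=1,\dots,n}\big\|_{n,q},$$
where $X_{(1)}\le\dots\le X_{(n)}$ are the ordered true design points. A strictly increasing distortion of the measurements, however large, does not change $\tilde\Delta_q$.

**Theorem 4.** *Let $d=1$, and let the assumptions of Theorem 1 and (4) hold. Then for every $q\in[2,\infty]$ we have $\tilde\Delta_q\le2\Delta_q$ and*
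$$\mathbf E\int|\tilde m_n-m|^2d\mu\le c\Big(n^{-\frac{2p}{2p+1}}+\frac1N+\mathbf E\Delta_Y^2+\mathbf E\tilde\Delta_q^{\kappa(q)}\Big).$$

So for $N\ge n^{2p/(2p+1)}$ this single estimate attains the minimax rate for all $q$, $\varepsilon$ and $\eta$.

As an example take $p=2$ and $\eta=0$. By Theorem 2, the rate $n^{-4/5}$ of error-free data is attainable exactly under the following conditions.

| Information on $\mu$ | Bound on the errors | Additional $L_2$ error | Condition |
|---|---|---|---|
| $N$ bounded | $\Delta_q\le\varepsilon$, $q\ge2$ | $\varepsilon^2$ | $\varepsilon=O(n^{-2/5})$ |
| $N\ge n^{4/5}$ | $\Delta_2\le\varepsilon$ | $\varepsilon^{5/2}$ | $\varepsilon=O(n^{-8/25})$ |
| $N\ge n^{4/5}$ | $\Delta_q\le\varepsilon$, $q\ge8/3$ | $\varepsilon^{8/3}$ | $\varepsilon=O(n^{-3/10})$ |

## 4 Proofs

### 4.1 Preliminaries to the proof of Theorem 1

The first three lemmas are standard. We prove them in the form we need.

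**Lemma 1.** *There is a constant $c_1=c_1(p,d)\ge1$ such that for all $K$ and all $m\in\mathcal H(p,C)$ some $m_K\in S_K\cap\mathcal H(p,c_1C)$ satisfies $\|m-m_K\|_\infty\le c_1CK^{-p}$.*

**Proof.** In this proof $c$ depends only on $p$ and $d$. We use a tensor product quasi-interpolant (cf. Schumaker (1981), Chapter 12). This is a linear map $Q$ into $S_K$ which reproduces polynomials of coordinate degree $M$, and for which $|Qf|$ is bounded on each cell by $c$ times the supremum of $|f|$ within distance $c/K$ of that cell. Set $m_K=Qm$.

Let $P_x$ be the Taylor polynomial of $m$ of degree $k$ at $x$. On the cell of $x$, the function $m_K-P_x=Q(m-P_x)$ is a polynomial bounded by $cCK^{-p}$. By scaling and equivalence of norms on polynomials, its derivatives of order $i$ are bounded there by $cCK^{i-p}$. Hence
$$\|\partial^\alpha(m_K-m)\|_\infty\le cCK^{|\alpha|-p}\qquad(|\alpha|\le k), \tag{8}$$
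and inside each cell the derivatives of $m_K$ of order $k+1$ are bounded by $cCK^{1-s}$. The derivatives of order $k$ are continuous, so they are Lipschitz with constant $cCK^{1-s}$. This gives the Hölder condition for $|x-y|\le1/K$, and (8) gives it for $|x-y|>1/K$. □

The next inequalities are of Gagliardo–Nirenberg type. For the use of the maximal function cf. Maz'ya and Shaposhnikova (1999).

**Lemma 2.** *Every $f\in\mathcal H(p,2C_1)$ satisfies*
$$\|\partial f\|_\infty\le c\,\|f\|_2^{\frac{2(p-1)}{2p+d}}\qquad\text{and}\qquad\int|\partial f|^{\frac{2p}{p-1}}dx\le c\,\|f\|_2^2 .$$

**Proof.** Assume $f\ne0$. Given $x$ and $r\in(0,1]$, take a cube $\Omega\subseteq[0,1]^d$ of side $r$ which contains $x$. With the Taylor polynomial $P_x$ of $f$,
$$|\partial f(x)|=|\partial P_x(x)|\le\frac c{r^{d+1}}\int_\Omega|P_x|\le c\Big(\frac1r\cdot\frac1{r^d}\int_\Omega|f|+r^{p-1}\Big).$$
The average of $|f|$ over $\Omega$ is at most $r^{-d/2}\|f\|_2$. The choice $r=(\|f\|_2/(2C_1))^{2/(2p+d)}\le1$ yields the first inequality.

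The average is also at most $f^*(x)$, the supremum of the averages of $|f|$ over all such cubes containing $x$. The choice $r=(f^*(x)/(2C_1))^{1/p}\le1$ yields $|\partial f(x)|\le cf^*(x)^{(p-1)/p}$. The Hardy–Littlewood inequality $\|f^*\|_2\le c\|f\|_2$ gives the second assertion. □

**Lemma 3.** *Let $K\le K_n$. Let $E_n$ be the event that each cell contains at most $2AnK^{-d}$ of the $X_i$ and that $\int f^2d\mu\le2\int f^2d\mu_n$ for all $f\in S_K$. Then $\mathbf P(E_n^c)\le c/n$.*

**Proof.** On each cell choose an $L_2(\mu)$-orthonormal basis of the polynomials of coordinate degree at most $M$. It has $b=(M+1)^d$ elements, and these are bounded by $cK^{d/2}$ because the density is at least $1/A$. A product of two of them is therefore bounded by $cK^d$ and has variance at most $cK^d$.

By Bernstein's inequality, all entries of all empirical Gram matrices are within $1/(2b)$ of those of the identity, except with probability at most $2b^2K^d\exp(-n/(cK^d))\le c/n$. In that case
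$$\tfrac12\int f^2d\mu\le\int f^2d\mu_n\le\tfrac32\int f^2d\mu$$
for all piecewise polynomials $f$ of coordinate degree at most $M$. These include $S_K$ and the indicators of the cells. □

The exponent $\kappa(q)$ comes from the following lemma. Let $I_i$ be the interval with endpoints $U_i$ and $\bar U_i$, let $|I_i|$ be its length, and set
$$\operatorname{Rem}(f)=\frac1n\sum_{i=1}^n|I_i|\int_{I_i}|\partial f(t,Z_i)|\,dt .$$

**Lemma 4.** *On $E_n$, every $f\in S_K\cap\mathcal H(p,2C_1)$ satisfies*
$$\operatorname{Rem}(f)\le c\,\Delta_q^2\,\big(\|f\|_2^2\big)^{1-2/\kappa(q)}.$$

**Proof.** The two entries in (1) coincide at $q_0=4p/(p+1)$. For $q\ge q_0$ we have $\kappa(q)=\kappa(q_0)$ and $\Delta_q\ge\Delta_{q_0}$. So we may assume $q\le q_0$, and then $\kappa(q)$ is the first entry.

We define two functions which are constant on cells. On each cell, $G$ is the supremum of $|\partial f|$ over that cell. The function $\Lambda$ is the largest average of $G$ over a run of consecutive cells in direction $u$ which contains that cell.

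Suppose that $I_i\times\{Z_i\}$ meets $l$ cells. If $l\ge3$, then $|I_i|\ge(l-2)/K\ge l/(3K)$, and the integral of $G(\cdot,Z_i)$ over $I_i$ is at most $(l/K)\Lambda(X_i)$. If $l\le2$, then $G\le2\Lambda(X_i)$ on these cells. In both cases the integral is at most $3|I_i|\Lambda(X_i)$. Therefore
$$\operatorname{Rem}(f)\le\frac3n\sum_{i=1}^n|I_i|^2\Lambda(X_i). \tag{9}$$

Set $r_0=2p/(p-1)$. On $E_n$,
$$\int\Lambda^{r_0}d\mu_n\le2A\int\Lambda^{r_0}dx\le c\int G^{r_0}dx\le c\int|\partial f|^{r_0}dx\le c\|f\|_2^2 .$$
Here we used, in this order, the bound on the cell counts, the Hardy–Littlewood inequality for sequences in each row of cells, equivalence of norms for the polynomial $\partial f$ on each cell, and Lemma 2.

Define $r$ by $1/r=1-2/q$. Since $q\le q_0$, we have $r_0\le r\le\infty$. Hölder's inequality in (9), the bound $\Lambda\le\|\partial f\|_\infty$ and Lemma 2 give
$$\operatorname{Rem}(f)\le3\Delta_q^2\Big(\int\Lambda^{r_0}d\mu_n\Big)^{1/r}\|\partial f\|_\infty^{1-r_0/r}\le c\,\Delta_q^2\big(\|f\|_2^2\big)^\vartheta,$$
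where
$$\vartheta=\frac1r+\Big(1-\frac{r_0}r\Big)\frac{p-1}{2p+d}=\frac{p-1+d/r}{2p+d}=1-\frac{p+1+2d/q}{2p+d}=1-\frac2{\kappa(q)}.\qquad\square$$

### 4.2 Proof of Theorem 1

Take $m_K$ from Lemma 1 and set
$$f=\bar m_n-m_K\in S_K\cap\mathcal H(p,2C_1),\qquad a^2=\int f^2d\bar\mu_n .$$

*Step 1: the basic inequality.* Let $W_i=Y_i-m(X_i)$. Let $\Pi$ be the orthogonal projection of $\mathbb R^n$ onto $\{(g(\bar X_i))_i:g\in S_K\}$, and put $\xi^2=|\Pi W|^2/n$. By the conditional independence assumption, given $(X_1^n,\bar X_1^n)$ the $W_i$ are independent and centered with variances at most $\sigma^2$. Hence $\mathbf E\xi^2\le\sigma^2(K+M)^d/n$.

Set
$$\zeta=\xi+\Delta_Y+C_1K^{-p},\qquad T=\frac1n\sum_{i=1}^nf(\bar X_i)\big(m_K(\bar X_i)-m_K(X_i)\big).$$
Since $m_K$ is admissible in (2),
$$a^2\le\frac2n\sum_{i=1}^nf(\bar X_i)\big(\bar Y_i-m_K(\bar X_i)\big).$$
We insert
$$\bar Y_i-m_K(\bar X_i)=W_i+(\bar Y_i-Y_i)+(m-m_K)(X_i)-\big(m_K(\bar X_i)-m_K(X_i)\big).$$
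The Cauchy–Schwarz inequality gives $a^2\le2a\zeta+2|T|$, and so
$$a^2\le4\zeta^2+4|T|. \tag{10}$$
Moreover, on $E_n$,
$$\|f\|_2^2\le A\int f^2d\mu\le2A\int f^2d\mu_n. \tag{11}$$

*Step 2: the first order bound.* The functions $m_K$ and $f$ are Lipschitz with constant $c$. Thus $|T|\le ca\Delta_2$ and $(\int f^2d\mu_n)^{1/2}\le a+c\Delta_2$. By (10) and (11), on $E_n$,
$$\|f\|_2^2\le c(\zeta^2+\Delta_2^2). \tag{12}$$
Up to this point errors in all components are allowed.

*Step 3: the second order bound.* Put $D=D_K(\bar\mu_n,\mu_n)$. If $g(t,z)=\sum_lg_l(t)\psi_l(z)$, then $\|g\|_2^2=\sum_l\int_0^1g_l^2dt$, and
$$\frac1n\sum_{i=1}^n\int_{U_i}^{\bar U_i}g(t,Z_i)\,dt=\sum_{l=1}^J\int_0^1g_l(t)\cdot\frac1n\sum_{i=1}^n\big(1_{\{\bar U_i>t\}}-1_{\{U_i>t\}}\big)\psi_l(Z_i)\,dt .$$
By the Cauchy–Schwarz inequality,
$$\Big|\frac1n\sum_{i=1}^n\int_{U_i}^{\bar U_i}g(t,Z_i)\,dt\Big|\le\|g\|_2\,D. \tag{13}$$
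Both $f\,\partial m_K$ and $2f\,\partial f$ have this form, because for fixed $t$ they are piecewise polynomials in $z$ of coordinate degree at most $2M$.

We split
$$T=\frac1n\sum_{i=1}^n\int_{U_i}^{\bar U_i}(f\,\partial m_K)(t,Z_i)\,dt+\frac1n\sum_{i=1}^n\int_{U_i}^{\bar U_i}\big(f(\bar X_i)-f(t,Z_i)\big)\partial m_K(t,Z_i)\,dt .$$
For $t\in I_i$, the difference $|f(\bar X_i)-f(t,Z_i)|$ is at most the integral of $|\partial f(\cdot,Z_i)|$ over $I_i$. Together with (13) this shows
$$|T|\le C_1\|f\|_2D+C_1\operatorname{Rem}(f).$$
Applying (13) to $g=2f\,\partial f$ we also get
$$\int f^2d\mu_n\le a^2+4C_1\|f\|_2D .$$
We combine these two inequalities with (10), (11) and Lemma 4. On $E_n$,
$$\|f\|_2^2\le c\Big(\zeta^2+\|f\|_2D+\Delta_q^2\big(\|f\|_2^2\big)^{1-2/\kappa(q)}\Big).$$
Young's inequality, applied to the last two terms, yields
$$\|f\|_2^2\le c\big(\zeta^2+D^2+\Delta_q^{\kappa(q)}\big). \tag{14}$$

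*Step 4: conclusion.* We have
$$\int|\bar m_n-m|^2d\mu\le2A\|f\|_2^2+2C_1^2K^{-2p}.$$
On $E_n$ we use the smaller of (12) and (14), together with $D^2\le2D_K(\bar\mu_n,\mu)^2+2D_K(\mu_n,\mu)^2$. On $E_n^c$ the $L_2$ error is at most $(C+C_1)^2$. Taking expectations and using (3) and Lemma 3 proves the theorem. □

### 4.3 Preliminaries to the proofs of Theorems 2 and 3

Since the design density is at least $1/A$, it suffices to prove lower bounds for $\mathbf E\|m_n-m\|_2^2$. We use two standard tools (cf. Tsybakov (2009), Chapter 2).

*Two-point bound.* If two admissible models have regression functions $m_0$ and $m_1$, and the laws of the observations have total variation distance at most $1/4$, then the maximal risk is at least $\|m_1-m_0\|_2^2/16$.

*Assouad's lemma.* Let admissible models be indexed by sign vectors $\theta$, with regression functions $m_0+\sum_l\theta_lf_l$, where the $f_l$ have disjoint supports. Suppose that the Kullback–Leibler divergence between the laws of the observations is at most $1/2$ whenever one sign is changed. Then the maximal risk is at least $\sum_l\|f_l\|_2^2/4$.

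Set $B=\min\{C,\sigma\}$, $\lambda=B/4$ and $m_0(x)=\lambda u$. For $g\in\mathcal H(p,1)$ we have $m_0+\lambda g\in\mathcal H(p,B/2)$. Unless stated otherwise, $Y$ takes only the values $\pm B$ and $\bar Y_i=Y_i$. Then the variance condition holds, and any conditional law of $Y$ is determined by its mean.

Smoothness is checked as follows. If $h\le1$, then
$$\|\partial^\alpha g\|_\infty\le\delta h^{p-|\alpha|}\ \text{ for all }|\alpha|\le k+1\quad\Longrightarrow\quad g\in\mathcal H(p,c\delta), \tag{15}$$
as one sees by treating $|x-y|\le h$ and $|x-y|>h$ separately. Below, $\gamma\in(0,1/4]$ denotes a sufficiently small constant.

Fix an even $C^\infty$ function $\varphi\not\equiv0$ with $0\le\varphi\le1/2$ and support in $[-1/4,1/4]$. Let $\omega(x)$ be the product of the values of $\varphi$ at the components of $x$. With the first unit vector $e$ define
$$\chi_t(x)=\frac{\omega(x+te/2)-\omega(x-te/2)}t\quad(0<t\le1/4),\qquad\chi_0=\partial\omega .$$
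These functions vanish outside $[-3/8,3/8]^d$, and their derivatives of each order are bounded uniformly in $t$. None of them is zero and they depend continuously on $t$, so their norms in $L_2(\mathbb R^d)$ are bounded away from zero.

For $1/h\in\mathbb N$ partition $[0,1]^d$ into cubes of side $h$ with centers $x_l$. For $0<\ell\le h/4$ set
$$g_l(x)=\frac{\ell^2}h\,\chi_{\ell/h}\Big(\frac{x-x_l}h\Big),\qquad\text{so that}\quad\|g_l\|_2^2\asymp\ell^4h^{d-2}. \tag{16}$$

The next lemma constructs errors which create these bumps and leave the design measure unchanged.

**Lemma 5.** *Let $X$ be uniform on $[0,1]^d$ and let $\mathcal L$ be a set of indices of cubes. There is a random perturbation $\bar X\in\{X,X+\ell e,X-\ell e\}$ with the following properties. It lies in the same cube as $X$, it equals $X$ unless the index of that cube is in $\mathcal L$, it is uniformly distributed, and*
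$$\mathbf E\{m_0(X)|\bar X=x\}=m_0(x)+\lambda\sum_{l\in\mathcal L}g_l(x).$$

**Proof.** Put $\pi(x)=\sum_{l\in\mathcal L}\omega((x-x_l)/h)$, so that $0\le\pi\le1/2$. Given $X$, let $\bar X=X\pm\ell e$ with probabilities $\pi(X\pm\ell e/2)$, and let $\bar X=X$ otherwise.

The midpoint of a jump is within $h/4$ of some $x_l$, $l\in\mathcal L$, in the maximum norm. Both endpoints are therefore within $3h/8$ of $x_l$, and they lie in its cube.

For jumps to the right the midpoint has the subprobability density $\pi$, and the same holds for jumps to the left. Hence $(X,\bar X)$ and $(\bar X,X)$ have the same law. It follows that $\bar X$ is uniform and that
$$\mathbf E\{U-\bar U|\bar X=x\}=\mathbf E\{\bar U-U|X=x\}=\ell\big(\pi(x+\ell e/2)-\pi(x-\ell e/2)\big)=\sum_{l\in\mathcal L}g_l(x).\qquad\square$$

We apply these errors to each observation, with randomization independent of everything else. If the regression function is $m_0$, the perturbed data then have exactly the law of an error-free sample with uniform design and regression function $m_0+\lambda\sum_{l\in\mathcal L}g_l$.

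### 4.4 Proof of Theorem 2

The upper bound in (7) follows from Theorem 1 with $K=K_n$ and Remark 1. The same estimate gives the upper bound in (6) if $\varepsilon^2\le N^{-2p/(2p+d-1)}$. Otherwise we use Corollary 1.

For the lower bounds it suffices to treat each summand separately. In Steps 2 to 4 we may assume $\varepsilon>0$. Except in Step 3 the design is uniform, so the reference sample carries no information.

*Step 1: the terms in $n$ and $\eta$.* The first is the bound of Stone (1982). Take $h=1/K_n$, no errors, and the regression functions
$$m_0+\lambda\gamma h^p\sum_l\theta_l\,\omega((\cdot-x_l)/h).$$
They are admissible by (15). The conditional probabilities of $Y=\pm B$ lie in $[1/4,3/4]$, so a change of one sign gives a divergence of at most $cn\gamma^2h^{2p+d}\le1/2$. Assouad's lemma yields the bound $h^{2p}/c$.

For the second term, compare $Y\equiv0$ with $Y\equiv\min\{C,1\}\eta$, where $\bar Y_i=0$ and $\bar X_i=X_i$ in both cases. The two-point bound yields $\eta^2/c$.

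*Step 2: the term $\varepsilon^{\kappa(q)}$.* Let $\ell=\gamma h^{(p+1)/2}\le h/4$. Then $\ell^2/h=\gamma^2h^p$, so $m_1=m_0+\lambda\sum_{l\in\mathcal L}g_l$ is admissible by (15). We compare $m_1$, observed without errors, with $m_0$, observed with the errors of Lemma 5.

If $q\ge4p/(p+1)$, take $1/h=\lceil\varepsilon^{-2/(p+1)}\rceil$ and let $\mathcal L$ contain all cubes. Then $\Delta_q\le\ell\le\varepsilon$, the two laws of the observations coincide, and by (16)
$$\|m_1-m_0\|_2^2\asymp h^{2p}\asymp\varepsilon^{\kappa(q)}.$$

If $q<4p/(p+1)$, take $1/h=\lceil\varepsilon^{-2/(p+1+2d/q)}\rceil$ and let $\mathcal L$ contain one cube. We apply the errors only if this cube contains at most $4nh^d$ of the $X_i$, and otherwise leave the data unchanged. This rule depends only on $X_1^n$, so (4) still holds, and
$$\Delta_q\le\ell(4h^d)^{1/q}\le2\gamma h^{(p+1)/2+d/q}\le\varepsilon .$$
By Markov's inequality the errors are suppressed with probability at most $1/4$. This bounds the total variation distance between the two laws. Finally,
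$$\|m_1-m_0\|_2^2\asymp h^{2p+d}\asymp\varepsilon^{\kappa(q)}.$$
In both cases the two-point bound applies.

*Step 3: the term in $N$.* Let $N<\infty$, $1/h=\lceil N^{1/(2p+d-1)}\rceil$ and $\tau=\gamma\min\{\varepsilon,h^p\}$. Partition $[0,1]^{d-1}$ into $h^{1-d}$ cubes with centers $z_l$, and set
$$v_l(u,z)=\omega\Big(u-\frac12,\frac{z-z_l}h\Big),\qquad T_\theta(u,z)=u+\tau\sum_l\theta_lv_l(u,z).$$
For $d=1$ there is a single function $v_1(u)=\varphi(u-1/2)$.

For small $\gamma$ we have $T_\theta-u\in\mathcal H(p,1)$ by (15), and $1/A\le\partial T_\theta\le A$. Thus $T_\theta(\cdot,z)$ is an increasing bijection of $[0,1]$, and $\partial T_\theta$ is a probability density. Let $X$ have this density, let the regression function be $\lambda T_\theta$, and put $\bar X_i=(T_\theta(X_i),Z_i)$.

Then $|X_i-\bar X_i|\le\varepsilon$, the point $\bar X_i$ is uniform, and $\mathbf E\{Y_i|\bar X_i\}=\lambda\bar U_i$. So the law of the perturbed data does not depend on $\theta$, and only the independent reference sample is informative. Bounding the Kullback–Leibler divergence for one reference point by the $\chi^2$ divergence, we see that a change of one sign gives a divergence of at most
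$$NA\|2\tau\,\partial v_l\|_2^2\le cN\tau^2h^{d-1}\le c\gamma^2\le1/2 .$$
Since $\sum_l\|v_l\|_2^2\asymp1$, Assouad's lemma yields the bound $\tau^2/c$. This completes the proof of (6).

*Step 4: errors in two components.* Let $\rho=\rho(x)$ be the distance of the first two components of $x$ from $(1/2,1/2)$. Let $\Phi_\tau$ rotate these components about $(1/2,1/2)$ by the angle $\tau\varphi(4\rho^2)$ and keep the others fixed. This is a smooth bijection of $[0,1]^d$ which preserves Lebesgue measure, and $|\Phi_\tau(x)-x|\le\tau$.

The first component of $\Phi_\tau(x)-x$ is smooth in $(\tau,x)$ and vanishes at $\tau=0$. It therefore belongs to $\mathcal H(p,1)$ for $\tau=\gamma\varepsilon$, and $m_1=m_0\circ\Phi_\tau$ is admissible. A sample with regression function $m_1$ and errors $\bar X_i=\Phi_\tau(X_i)$ has the law of an error-free sample with regression function $m_0$. By rotational symmetry,
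$$\|m_1-m_0\|_2^2=\frac{\lambda^2}2\int|\Phi_\tau(x)-x|^2dx=2\lambda^2\int\rho^2\sin^2\Big(\frac{\tau\varphi(4\rho^2)}2\Big)dx\asymp\varepsilon^2 .$$
The two-point bound and Step 1 prove (7). □

### 4.5 Proof of Theorem 3

We have $\kappa(2)=(4p+2d)/(p+d+1)>2$, and
$$(4p+2d)(2p+d+2)-8p(p+d+1)=2d^2+4d>0 .$$
Hence $\kappa_0<\kappa(2)$.

Let $\mathcal R$ be the maximal risk of the estimate. We may assume $\mathcal R<\infty$ and $\varepsilon>0$. Set
$$b=\max\Big\{\frac{d+2}2,\frac{2p+d+2}4\Big\},\qquad\frac1h=\lfloor\varepsilon^{-1/b}\rfloor,\qquad\ell=\frac{\varepsilon h^{-d/2}}4 .$$
Then $\varepsilon\le h^b\le h^{(d+2)/2}$, so $\ell\le h/4$. By (16), $\|g_1\|_2^2\asymp\varepsilon^4h^{-d-2}$. Treating the cases $2p\ge d+2$ and $2p<d+2$ separately, we find
$$\min\{h^{2p},\|g_1\|_2^2\}\asymp\varepsilon^{\kappa_0}. \tag{17}$$

Choose $c_2$ such that $t^d\exp(-c_2t^{2p})\le1/2$ for all $t\ge1$. If $nh^{2p+d}<c_2$, then $h^{2p}\le cn^{-2p/(2p+d)}\le c\mathcal R$ by Theorem 2, and (17) gives the assertion. So assume $nh^{2p+d}\ge c_2$.

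Let the $\bar X_i$ and the reference points be independent and uniform. Let $E$ be the event that every cube of side $h$ contains at most $16nh^d$ of the $\bar X_i$. By Chernoff's bound, $\mathbf P(E^c)\le h^{-d}\exp(-nh^d)\le1/2$. For functions $g$ and random functions $F$ define
$$(Lg)(x)=\sum_{i=1}^nw_{n,i}(x)g(\bar X_i),\qquad\|F\|_E^2=\mathbf E\{1_E\|F\|_2^2\}.$$
The map $L$ is linear, and $\|\cdot\|_E$ is a Hilbert seminorm.

First consider error-free data with regression function $f\in\mathcal H(p,B/2)$. Jensen's inequality, conditionally on the observed design points and the reference sample, gives
$$\|Lf-f\|_E^2\le\mathcal R. \tag{18}$$

Next take the regression function $m_0$ and the errors of Lemma 5 with $\mathcal L=\{l\}$. These errors preserve the number of points in each cube, so $E$ is determined by $X_1^n$, and we suppress the errors on $E^c$. Then $\Delta_2^2\le16h^d\ell^2=\varepsilon^2$, so the model is admissible. The suppression does not affect expectations restricted to $E$. Lemma 5 and Jensen's inequality therefore give
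$$\|L(m_0+\lambda g_l)-m_0\|_E^2\le\mathcal R .$$
Together with (18) for $f=m_0$ this shows $\|Lg_l\|_E^2\le4\mathcal R/\lambda^2$ for every $l$.

Finally set $\beta=\lambda\gamma h^{p+1}/\ell^2$ and $f_\theta=\beta\sum_l\theta_lg_l$. By (15), $f_\theta\in\mathcal H(p,\lambda)$, and
$$\|f_\theta\|_2^2=\beta^2h^{-d}\|g_1\|_2^2\asymp h^{2p}.$$
By (18), $\|f_\theta\|_E^2\le2\mathcal R+2\|Lf_\theta\|_E^2$. On averaging over all sign vectors the mixed terms cancel, and we obtain
$$\frac12\beta^2h^{-d}\|g_1\|_2^2\le2\mathcal R+2\beta^2\sum_l\|Lg_l\|_E^2\le2\mathcal R+\frac{8\beta^2h^{-d}}{\lambda^2}\mathcal R .$$
One of the last two summands is at least half the left-hand side. Hence $\mathcal R\ge\min\{h^{2p},\|g_1\|_2^2\}/c$, and (17) finishes the proof. □

### 4.6 Proof of Theorem 4

Sorting two vectors does not increase their $\ell_q$ distance. Since $\bar X_i$ is the $R_i$-th smallest observed point, we get $\|(X_{(R_i)}-\bar X_i)_i\|_{n,q}\le\Delta_q$. The triangle inequality gives $\tilde\Delta_q\le2\Delta_q$.

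Let $F$ and $F_n$ be the distribution functions of $\mu$ and $\mu_n$, and put
$$\delta=\|F_n-F\|_\infty+\|F_N'-F\|_\infty\le2 .$$
The Dvoretzky–Kiefer–Wolfowitz inequality $\mathbf P\{\|F_n-F\|_\infty>t\}\le2e^{-2nt^2}$ (cf. Massart (1990)) implies $\mathbf E\delta^2\le c(1/n+1/N)$.

For any distribution function $G$ on $[0,1]$ and $x=G^{-1}(t)$ we have $G(x-)\le t\le G(x)$. Since $F$ is continuous, it follows that $|F(G^{-1}(t))-t|\le\|G-F\|_\infty$. We apply this to $G=F_n$ and $G=F_N'$ with $t=R_i/n$. Because the density is at least $1/A$,
$$|\tilde X_i-X_{(R_i)}|\le A\,|F(\tilde X_i)-F(X_{(R_i)})|\le A\delta .$$
As $\kappa(q)>2$ and $\delta\le2$, this gives
$$\|(\tilde X_i-X_i)_i\|_{n,q}^{\kappa(q)}\le c\big(\tilde\Delta_q^{\kappa(q)}+\delta^2\big).$$

The empirical distribution function of the $\tilde X_i$ is $\lfloor nF_N'\rfloor/n$. So their empirical distribution has $D_K$ distance at most $\delta+1/n$ from $\mu$. By (4), $Y_1^n$ and $\tilde X_1^n$ are independent given $X_1^n$. Theorem 1, applied to the data $(\tilde X_i,\bar Y_i)$, now gives the assertion. □
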